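# Optimal Reconstruction of Convex Bodies from Noisy Central Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An origin-symmetric convex body is determined by the volumes of its central hyperplane sections, which form the Funk–Radon transform of a power of its radial function. We determine how accurately the body can be recovered from $M$ such volumes perturbed by Gaussian noise. For bodies between two fixed balls, in every dimension at least three and for every $L^p$ distance of radial functions, we find the minimax rate over all estimators and all choices of hyperplanes. For hyperplanes chosen in advance, our bounds agree up to constants, apart from a logarithmic gap at two values of $p$. For hyperplanes chosen sequentially, they agree up to logarithms. In $\mathbb R^3$, the two rates in the Hausdorff metric are $M^{-1/5}$ and $M^{-1/4}$. The rates are attained by iterating a mollifier method whose mollifiers are fitted to the shape of the current estimate. Linear estimators with fixed nodes lose a power of $M$ whenever $1<p<\infty$.

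**Math Subject Classifications.** 44A12, 52A20, 62G05, 62C20, 62L05.

**Keywords and Phrases.** Funk–Radon transform, geometric tomography, section function, minimax risk, sequential design, anisotropic mollifiers.

## 1 Introduction

Let $d\ge2$, and let $K\subset\mathbb R^{d+1}$ be an origin-symmetric convex body with radial function $\rho_K(z)=\max\{s\ge0: sz\in K\}$. By the theorem of Minkowski and Funk, see [6] and [7, Chap. 7], $K$ is determined by its section function

$$A_K(\xi)=\operatorname{vol}_d(K\cap\xi^\perp)=\frac1d\int_{\mathbb S^d\cap\xi^\perp}\rho_K(z)^d\,\mathrm dz,\qquad \xi\in\mathbb S^d. \tag{1.1}$$

We study the reconstruction of $K$ from the data

$$Y_m=A_K(\xi_m)+\varepsilon_m,\qquad m=1,\dots,M,$$

where the $\varepsilon_m$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed.

For Sobolev balls on $\mathbb S^2$, Hielscher and Quellmalz [13] found the best mollifier estimators for inverting the Funk–Radon transform from such data. In discussing their experiments with the cosine transform, they suggested that nonlinear estimators might do better. Rates in $L^p$ for spherical deconvolution over Besov classes were obtained in [15]. For convex bodies, there are stability estimates for (1.1), see [10, Chap. 5], convergence rates for support and brightness data [8], and minimax rates for support data [11]. A planar convex edge observed through all of its line integrals is treated in [9]. To our knowledge, the minimax rates for central sections have not been determined.

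We fix $0<r<R$ and denote by $\mathcal K$ the class of origin-symmetric convex bodies with $r\le\rho_K\le R$ on $\mathbb S^d$. The loss is

$$\delta_p(K,L)=\|\rho_K-\rho_L\|_{L^p(\mathbb S^d)},\qquad 1\le p\le\infty .$$

On $\mathcal K$, the metric $\delta_1$ is equivalent to the volume of the symmetric difference, and $\delta_\infty$ to the Hausdorff metric.

In a *sequential design*, each node $\xi_m$ may depend on the earlier observations and on auxiliary randomness. In a *fixed design*, the nodes may be random but do not depend on the observations. We write $\mathcal E^{\rm seq}_p(M)$ and $\mathcal E^{\rm fix}_p(M)$ for the minimax risk

$$\inf\ \sup_{K\in\mathcal K}\ \mathbb E\,\delta_p(\hat K,K), \tag{1.2}$$

where the infimum runs over all designs of the respective type and all estimators $\hat K$ with values in $\mathcal K$. Put

$$\gamma_p=\min\Big\{\frac{2}{2d+3},\ \frac{2+2/p}{3d+3},\ \frac{1+d/p}{2d+1}\Big\}, \tag{1.3}$$

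$$\gamma_p^*=\min\Big\{\frac{2}{2d+3},\ \frac{2(d+1)+2(d-1)/p}{3d^2+4d+3},\ \frac{d+1+d(d-1)/p}{2d^2+d+2},\ \frac{1+d/p}{2d}\Big\}. \tag{1.4}$$

Our main result, Theorems 3.3 and 3.8, states that for large $M$

$$cM^{-\gamma_p}\le\mathcal E_p^{\rm fix}(M)\le CM^{-\gamma_p},\qquad c\,(M\log M)^{-\gamma_p^*}\le\mathcal E_p^{\rm seq}(M)\le C(\log M)^{5/2}M^{-\gamma_p^*}.$$

For $p=2+3/d$ and $p=3d+2$, the first upper bound has an additional factor $(\log M)^{1/p}$.

Each term corresponds to a type of least favorable body. In (1.3), these are a smooth body, a body with a curved ridge, and a body with a vertex. A sequential design can aim its hyperplanes at a ridge or a vertex. The two middle terms of (1.4) come from bodies with so many small ridges, or so many vertices, that aiming no longer helps.

These middle terms are weighted mediants of the first term of (1.3) with its second and third term. It follows that $\gamma_p^*>\gamma_p$ exactly when $p>2+3/d$. For bodies in $\mathbb R^3$, the exponents are as follows.

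| design | smooth | ridges | vertices |
|---|---|---|---|
| fixed | $\frac27$ for $p\le\frac72$ | $\frac{2+2/p}{9}$ for $\frac72\le p\le8$ | $\frac{1+2/p}{5}$ for $p\ge8$ |
| sequential | $\frac27$ for $p\le\frac72$ | $\frac{6+2/p}{23}$ for $\frac72\le p\le\frac{22}3$ | $\frac{3+2/p}{12}$ for $p\ge\frac{22}3$ |

Our estimator follows the mollifier approach of [17, 13], but the shape of the mollifier varies from point to point. It is read off from the Macbeath regions [18, 5] of a preliminary estimate. Convexity turns the resulting update into a contraction, however poor the preliminary estimate is.

Several ingredients have precedents. Anisotropic test functions were used for edges in tomography in [3], and anisotropic kernels were refitted iteratively in [14]. Sequential sampling is known to improve the rates for edges in direct regression [4], and it has been studied numerically for X-ray imaging, e.g., in [12].

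The paper is organized as follows. Section 2 contains the geometric preparations. In Section 3.1 we compute the reconstruction kernels of ellipsoidal mollifiers. Section 3.2 gives the lower bounds, including one for linear estimators, and Section 3.3 the upper bounds. In Section 4 we extend the result for fixed designs to other spherical convolution operators, among them the cosine transform.

## 2 Convex Bodies in Charts

Throughout, $M$ is sufficiently large. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,p,r,R,\sigma$. We write $|S|$ for the volume of a set $S$ and $h_S$ for its support function. Further, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $Q=[-1,1]^d$.

### 2.1 Central projection

For $K\in\mathcal K$ we set
$$F_K(x)=\rho_K(x,1)^d,\qquad x\in\mathbb R^d.$$
Permuting the coordinates gives $d+1$ such charts, whose cubes $Q$ cover the sphere up to sign. With maxima taken over the charts, we therefore have

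$$\delta_p(K,L)\asymp\max\|F_K-F_L\|_{L^p(Q)}\asymp\max\|F_K-F_L\|_{L^p(2Q)}. \tag{2.1}$$

We parametrize the nodes by $\xi=(\theta,-t)/\langle t\rangle$ with $\theta\in\mathbb S^{d-1}$ and $t\in\mathbb R$, so that $\mathrm d\xi=\langle t\rangle^{-d-1}\mathrm dt\,\mathrm d\theta$. The affine subspace $\{(x,1):x\cdot\theta=t\}$ of $\xi^\perp$ has distance $\langle t\rangle$ from the origin. The formula for the volume of a cone gives

$$A_K(\xi)=\frac2d\,\langle t\rangle\,\mathcal RF_K(\theta,t),\qquad \mathcal RF(\theta,t)=\int_{x\cdot\theta=t}F(x)\,\mathrm dx. \tag{2.2}$$

**Lemma 2.1.** *Let $F_0$ belong to the ball of radius $(r+R)/2$. There are constants $C_0,c_0>0$ with the following properties.*

*(i) For $K\in\mathcal K$, the function $U_K=C_0\langle x\rangle-F_K$ is $C$-Lipschitz on $\mathbb R^d$ and satisfies $D^2U_K\ge\langle x\rangle^{-3}I$ in the sense of distributions.*

*(ii) If $\phi$ is smooth and supported in $Q$, with $|\phi|,|\nabla\phi|\le c_0$ and $D^2\phi\ge-c_0I$, then $F_0-\phi=F_K$ for some $K\in\mathcal K$.*

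*Proof.* (i) The function $u=F_K^{-1/d}$ is a restriction of the norm of $K$. It is convex, $1/r$-Lipschitz and at least $\langle x\rangle/R$. These properties survive mollification, and for smooth $u$ they give
$$D^2(u^{-d})\le d(d+1)u^{-d-2}\,\nabla u\otimes\nabla u\le C\langle x\rangle^{-3}I.$$
Since $D^2\langle x\rangle\ge\langle x\rangle^{-3}I$, the claim follows.

(ii) Let $u=(F_0-\phi)^{-1/d}$. In $D^2u$, the matrix $D^2\phi$ has a bounded positive coefficient. Hence $D^2u\ge D^2(F_0^{-1/d})-Cc_0I\ge0$ on $Q$ for small $c_0$. The even, 1-homogeneous extension of $u$ agrees with the norm of the ball outside the double cone over $Q$. It is thus smooth with nonnegative Hessian away from the origin, and so it is a norm. For small $c_0$, its unit ball lies in $\mathcal K$. ∎

### 2.2 Cells of a convex body

Fix $L\in\mathcal K$ and let $U=U_L$. The *cell* at $x$ of height $a>0$ is the symmetric convex set

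$$B(x,a)=\{z\in\mathbb R^d:\ U(x+z)+U(x-z)-2U(x)\le a\}.$$

We denote its inradius by $w(x,a)$. Cells are projections of Macbeath regions, and part (iii) below is their classical stability property, cf. [5].

**Lemma 2.2.** *There is $a_0>0$ such that the following holds for $x\in2Q$, $0<a\le a_0$, $B=B(x,a)$ and $w=w(x,a)$.*

*(i) $B\subset B(x,\lambda a)\subset\lambda B$ for $\lambda\ge1$.*

*(ii) $B$ lies in the ball of radius $C\sqrt a\le1$. Moreover, $w\gtrsim a$ and $w^d\lesssim|B|\lesssim w\,a^{(d-1)/2}$.*

*(iii) If $y\in x+\frac12B$, then $\frac14B\subset B(y,a)\subset3B$.*

*(iv) Let $K\in\mathcal K$, $g=F_K-F_L$ and $0<\tau\le\frac14$. Then, with $C$ independent of $\tau$,*
$$\operatorname*{osc}_{x+\tau B}g\le C\tau\Big(a+\frac1{|B|}\int_{x+B/2}|g|\Big).$$

*Proof.* Part (i) holds for all $x$ and $a$, since the second difference is convex in $z$ and vanishes at $0$. By Lemma 2.1, it lies between $c|z|^2$ and $C|z|$ for $|z|\le1$. As $B$ is contained in a slab of width $2w$, this gives (ii).

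For the rest, we translate $x$ to $0$ and subtract a supporting affine function of $U$ at $0$ from both $U$ and $U_K$. Then $U\ge0$ everywhere, $U\le a$ on $B$, and $U\le a/2$ on $\frac12B$.

(iii) If $z\in\frac12B$, then $y\pm z\in B$, so $z\in B(y,2a)\subset2B(y,a)$. If $z\in B(y,a)$, then $U(y+z)+U(y-z)\le2a$. Since $\pm z/2$ is the midpoint of $y\pm z$ and $-y$, we get $U(z/2)+U(-z/2)\le\frac32a$. Hence $z\in3B$.

(iv) Let $V$ be convex, and let $\bar V$ be the mean of $|V|$ over $\frac12B$. Jensen's inequality on translates of $\frac14B$ gives $V\le2^d\bar V$ on $\frac14B$. Averaging $V(0)\ge2V(z/2)-V(z)$ over $z\in\frac14B$ gives $V(0)\ge-C\bar V$. For $y\in\tau B$, it follows that
$$V(y)-V(0)\le4\tau\big(V(y/(4\tau))-V(0)\big)\le C\tau\bar V .$$
The same bound holds for $V(0)-V(y)\le V(-y)-V(0)$. Now apply this to $V=U$ and to $V=U_K=U-g$. ∎

The next lemma says that small cells are rare. Bounds of this kind for Macbeath regions were proved in [1]. We give a short proof by the logarithmic Laplace transform, used as in Klartag [16].

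**Lemma 2.3.** *For $0<a\le a_0$, we have $\int_{2Q}|B(x,a)|^{-2}\,\mathrm dx\lesssim a^{-d}$.*

*Proof.* The Legendre transform $U^*$ has a domain with nonempty interior, contained in a ball of radius $C$. Put
$$W(x)=a\log\int e^{(x\cdot y-U^*(y))/a}\,\mathrm dy,\qquad D_x(y)=U(x)+U^*(y)-x\cdot y\ge0 .$$
The probability density proportional to $e^{-D_x/a}$ has mean $\nabla W(x)$ and covariance $\Sigma_x=aD^2W(x)>0$. Thus $\nabla W$ is injective and bounded by $C$, and a change of variables gives
$$\int\det\Sigma_x\,\mathrm dx\lesssim a^d.$$

Let $S=\{D_x\le a\}$. The above density is at most $e/|S|$. By Chebyshev's inequality, half of its mass lies in an ellipsoid of volume $C(\det\Sigma_x)^{1/2}$. Hence $|S|^2\lesssim\det\Sigma_x$.

Choose $y_0$ with $D_x(y_0)=0$, and let $z\in a(S-S)^\circ$, where $\circ$ denotes the polar body. If $y\in S$, then $z\cdot(y-y_0)\le a$. If $D_x(y)=sa$ with $s>1$, then $y_0+(y-y_0)/s\in S$, so $z\cdot(y-y_0)\le D_x(y)$. Therefore
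$$U(x+z)-U(x)-z\cdot y_0=\sup_y\big(z\cdot(y-y_0)-D_x(y)\big)\le a .$$
It follows that $a(S-S)^\circ\subset B(x,2a)$, and John's theorem yields $|B(x,a)|\gtrsim a^d/|S|$. Altogether, $|B(x,a)|^{-2}\lesssim a^{-2d}\det\Sigma_x$, and it remains to integrate. ∎

## 3 Reconstruction from Central Sections

### 3.1 The mollifier approach

Fix a smooth radial probability density $\chi$ supported in the unit ball of $\mathbb R^d$. Let $x\in Q$, and let the ellipsoid $E$ be the image of the unit ball under an invertible linear map $T$. We consider the mollifier
$$\psi_{x,E}(y)=|\det T|^{-1}\chi(T^{-1}(y-x)).$$
Writing $\xi=(\xi',\xi_{d+1})$, we set
$$\Omega_{x,E}(\xi)=\big(h_E(\xi')+|\xi\cdot(x,1)|\big)^{-d},\qquad \xi\in\mathbb S^d .$$

**Lemma 3.1.** *Let $E$ lie in the unit ball and have inradius $w$. There is a reconstruction kernel $\Psi_{x,E}$ with $|\Psi_{x,E}|\lesssim\Omega_{x,E}$ such that*

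$$\int_{\mathbb R^d}F_K\,\psi_{x,E}=\int_{\mathbb S^d}A_K\,\Psi_{x,E},\qquad K\in\mathcal K. \tag{3.1}$$

*Furthermore,*

$$\|\Omega_{x,E}\|_\infty\lesssim w^{-d},\qquad\|\Omega_{x,E}\|_2^2\lesssim\frac{w^{1-d}}{|E|},\qquad\|\Omega_{x,E}\|_1\lesssim\frac{w}{|E|}\log\frac2w. \tag{3.2}$$

*Proof.* Let $\hat\chi$ denote the even profile of the Fourier transform of $\chi$, and put
$$\kappa(s)=\frac1{2(2\pi)^d}\int_{\mathbb R}|v|^{d-1}\hat\chi(v)e^{\mathrm ivs}\,\mathrm dv .$$
The $d$-th derivative of $|v|^{d-1}\hat\chi(v)$ is a finite measure, so $|\kappa(s)|\lesssim(1+|s|)^{-d}$. Fourier inversion in polar coordinates gives
$$\psi_{x,E}(y)=\int_{\mathbb S^{d-1}}h_E(\theta)^{-d}\,\kappa\Big(\frac{\theta\cdot(y-x)}{h_E(\theta)}\Big)\,\mathrm d\theta .$$
We integrate this against $F_K$. Fubini's theorem applies because $F_K\ge0$, $\mathcal RF_K$ is bounded and $\kappa$ is integrable. By (2.2), we obtain (3.1) with
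$$\Psi_{x,E}(\xi)=\frac d2\,h_E(\xi')^{-d}\,\kappa\Big(\frac{\xi\cdot(x,1)}{h_E(\xi')}\Big),$$
and this kernel satisfies the stated bound.

The function $H=\Omega_{x,E}^{-1/d}$ is the support function of the image of $E\times[-1,1]$ under a bounded shear. By John's theorem, $H(\xi)\asymp\max_is_i|\xi_i|$ in suitable orthonormal coordinates, where $w\asymp s_0\le\dots\le s_d\lesssim1$ and $s_0\cdots s_d\asymp|E|$. Hence $w\lesssim H\lesssim1$ on $\mathbb S^d$.

The union of the segments from $0$ to $\{H\le s\}\cap\mathbb S^d$ lies in a box with half-sides $1,Cs/s_1,\dots,Cs/s_d$. So $\{H\le s\}\cap\mathbb S^d$ has measure $\lesssim s^dw/|E|$. Integration over $s$ gives (3.2). ∎

The $L^2$ norm in (3.2) governs the variance for uniformly distributed nodes. The $L^1$ norm governs the variance for nodes drawn from a density proportional to $\Omega_{x,E}$.

### 3.2 Lower bounds

We first construct a ridge (type $j=1$) and a vertex (type $j=d$), each rounded at a scale $\eta$, together with perturbations that preserve convexity. We put
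$$(\ell,t_0)=(\sqrt\eta,\tfrac12)\quad\text{if }j=1,\qquad(\ell,t_0)=(\eta,0)\quad\text{if }j=d.$$

**Lemma 3.2.** *There is $\eta_0>0$ such that the following holds for $j\in\{1,d\}$ and $0<\eta\le\eta_0$. There are smooth functions $\Phi,g_1,\dots,g_N$ supported in the unit ball, with $N\asymp\eta^{j-1}\ell^{1-d}$, such that:*

*(i) for all signs, $\Phi+\sum_i\pm g_i$ has $C^1$ norm at most $C$ and Hessian at least $-CI$;*

*(ii) the $g_i$ have disjoint supports, and $\|g_i\|_q\asymp\eta\,(\eta\ell^{d-1})^{1/q}$ for $1\le q\le\infty$;*

*(iii) $\sum_i|\mathcal Rg_i(\theta,t)|\lesssim\eta\ell^{d-1}\big(1+\big||t|-t_0\big|/\eta\big)^{-2}$.*

*Proof.* Let $\zeta\ge0$ be a smooth cutoff supported in the unit ball and equal to $1$ near $\{|x|=t_0\}$. If $j=1$, let it vanish near $0$. Put
$$\Phi(x)=\zeta(x)\sqrt{(|x|-t_0)^2+\eta^2}.$$
Then $\Phi$ is bounded in $C^1$ and $D^2\Phi\ge-CI$. Fix $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$.

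For $j=d$, we have $D^2\Phi\gtrsim\eta^{-1}I$ on $\{|x|\le\eta\}$. The single function $g_1=c\eta\,\omega(|x|^2/\eta^2)$ with small $c$ has all the required properties.

For $j=1$, let $e_1,\dots,e_N$ be a maximal $10\sqrt\eta$-separated subset of $\mathbb S^{d-1}$. With $P_i$ the projection onto $e_i^\perp$ and $k=d+4$, set
$$G_i(x)=c\eta\;\omega\Big(\frac{x\cdot e_i-1/2}{\eta}\Big)\,\omega\Big(\frac{|P_ix|^2}{\eta}\Big),\qquad g_i=\eta^k\partial_{e_i}^kG_i .$$
Then (ii) holds. On the support of $g_i$, we have $\big||x|-\frac12\big|\lesssim\eta$ and $|e-e_i|\lesssim\sqrt\eta$, where $e=x/|x|$. There,
$$D^2\Phi(z,z)\ge\frac{(z\cdot e)^2}{C\eta}-C|z|^2,\qquad|D^2g_i(z,z)|\le Cc\Big(\frac{(z\cdot e)^2}{\eta}+|z|^2\Big).$$
This proves (i) for small $c$.

For (iii), put $\alpha_i=|P_i\theta|$. Hyperplane sections of the support of $G_i$ have measure $\lesssim\ell^{d-1}$, so $|\mathcal Rg_i|\lesssim\eta\ell^{d-1}$. If $\alpha_i>0$, let $v=P_i\theta/\alpha_i$. The rule $\mathcal R\partial_z=(\theta\cdot z)\partial_t\mathcal R$ gives
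$$\mathcal Rg_i=\eta^k(\theta\cdot e_i/\alpha_i)^k\,\mathcal R\partial_v^kG_i .$$
Since $|\partial_v^kG_i|\lesssim\eta^{1-k/2}$, we obtain
$$|\mathcal Rg_i(\theta,t)|\lesssim\eta\ell^{d-1}(1+\alpha_i/\sqrt\eta)^{-d-4}.$$
The left side vanishes unless $\big||t|-\frac12\big|\lesssim\eta+\alpha_i^2$. By separation, $\sum_i(1+\alpha_i/\sqrt\eta)^{-d}\lesssim1$. These facts give (iii). ∎

**Theorem 3.3.** *For $d\ge2$ and $1\le p\le\infty$,*
$$\mathcal E_p^{\rm fix}(M)\gtrsim M^{-\gamma_p},\qquad\mathcal E_p^{\rm seq}(M)\gtrsim(M\log M)^{-\gamma_p^*}.$$

*Proof.* Let $0<\lambda\le\frac14$, and place $\asymp\lambda^{-d}$ disjoint open cubes of side $4\lambda$ in $Q$. Choose independent points $y_b$, uniformly distributed in the concentric cubes of side $2\lambda$. For signs $s=(s_{b,i})$, let
$$\phi_s(x)=c\lambda^2\sum_b\Big(\Phi+\sum_is_{b,i}\,g_i\Big)\Big(\frac{x-y_b}\lambda\Big).$$
By Lemmas 3.2 and 2.1, $F_0-\phi_s$ belongs to a body $K_s\in\mathcal K$. There are $n\asymp\lambda^{-d}N$ signs.

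Let $\Delta_{b,i}(\xi)$ be the absolute change of $A_{K_s}(\xi)$ when $s_{b,i}$ is flipped. By (2.2), it does not depend on $s$, and it vanishes unless $|t|\le\sqrt d$. Lemma 3.2(iii) gives

$$\sum_{b,i}\Delta_{b,i}(\xi)^2\lesssim(\lambda^{d+1}\eta\ell^{d-1})^2D(\xi),\qquad D(\xi)=\sum_b\Big(1+\frac{\big||t-y_b\cdot\theta|-\lambda t_0\big|}{\lambda\eta}\Big)^{-4}, \tag{3.3}$$

where we set $D=0$ for $|t|>\sqrt d$. The densities of the $y_b$ add up to at most $C\lambda^{-d}$ on $Q$. Hence

$$\mathbb E_yD(\xi)\lesssim\lambda^{1-d}\eta\quad\text{for every }\xi. \tag{3.4}$$

We now use Assouad's method [19, Chap. 2]. Let $P_s$ be the law of the nodes and observations under $K_s$. Suppose the $y_b$ are fixed so that $\sum_m\mathbb E_sD(\xi_m)\le M\bar D$ for all $s$. By the chain rule, flipping $s_{b,i}$ gives a law whose Kullback–Leibler divergence from $P_s$ is $(2\sigma^2)^{-1}\sum_m\mathbb E_s\Delta_{b,i}(\xi_m)^2$, also for sequential designs. By (3.3), the mean of these divergences is at most $\frac12$ if

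$$M\bar D\,(\lambda^{d+1}\eta\ell^{d-1})^2\le c\lambda^{-d}N. \tag{3.5}$$

In that case, Pinsker's and Jensen's inequalities show that every estimator of a uniformly distributed $s$ makes at least $n/4$ errors on average.

Given $\hat K$, we estimate each sign by the value that fits $F_{\hat K}$ better in $L^p$ on the support of the corresponding perturbation. If a fraction $f$ of the signs is wrong, then $\delta_p(\hat K,K_s)\gtrsim f\lambda^2\eta^{1+j/p}$ by Lemma 3.2(ii) and (2.1). Thus (3.5) implies that the risk is at least

$$c\,\lambda^2\eta^{1+j/p}. \tag{3.6}$$

*Fixed designs.* The law of the nodes does not depend on the $y_b$ or on $s$. By (3.4), some choice of the $y_b$ allows $\bar D=C\lambda^{1-d}\eta$. Condition (3.5) becomes

$$M\lambda^{2d+3}\eta^{(3d+3)/2}\le c\quad(j=1),\qquad M\lambda^{2d+3}\eta^{2d+1}\le c\quad(j=d). \tag{3.7}$$

We take equality in (3.7) in three cases: $j=d$ with $\eta=\eta_0$; $j=1$ with $\lambda=\frac14$; and $j=d$ with $\lambda=\frac14$. Then (3.6) gives the three terms of (1.3).

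*Sequential designs.* The terms of $D(\xi)$ are independent and lie in $[0,1]$. So $D(\xi)\le2\,\mathbb E_yD(\xi)+v$ with probability at least $1-e^{-v}$. Each term changes by a bounded factor when $(\theta,t)$ moves by $\lambda\eta$. A union bound over a net of $C(\lambda\eta)^{-d}$ points therefore yields centers $y_b$ with
$$\sup_\xi D(\xi)\lesssim\lambda^{1-d}\eta+\log\frac1{\lambda\eta}.$$
If $\eta\ge\lambda^{d-1}$ and $\lambda\ge1/M$, it thus suffices to have (3.7) with $M\log M$ in place of $M$.

The choice $\eta=\eta_0$ gives the first term of (1.4). The choice $\eta=\lambda^{d-1}$ leads to
$$\lambda^{-(3d^2+4d+3)/2}\asymp M\log M\quad(j=1),\qquad\lambda^{-(2d^2+d+2)}\asymp M\log M\quad(j=d),$$
and (3.6) gives the second and third terms. Finally, for $j=d$ and $\lambda=\frac14$ we have $D\lesssim1$. Then (3.5) reads $M\eta^{2d}\le c$, which gives the fourth term. ∎

The ridge also limits all linear methods, which include the mollifier estimators of [13].

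**Theorem 3.4.** *Let $1\le p\le\infty$ and let the nodes be deterministic. Every estimator $\hat f=T_0+\sum_mY_mT_m$ with fixed $T_m\in L^p(\mathbb S^d)$ satisfies*
$$\sup_{K\in\mathcal K}\mathbb E\|\hat f-\rho_K^d\|_p\gtrsim M^{-\frac{1+1/p}{2d+1+2/p}} .$$
*For $1<p<\infty$, this exponent is strictly smaller than $\gamma_p$.*

*Proof.* Let $\varrho$ be the left side. In a chart, $\hat f$ becomes an estimator of $F_K$ of the same form, and we keep the notation $T_m$. Its bias and its mean stochastic error in $L^p(Q)$ are $\lesssim\varrho$. In particular,
$$\int_Q\Big(\sum_{m\ge1}T_m^2\Big)^{1/2}\lesssim\varrho.$$

Take one ridge with $\lambda=\frac14$ and center $y\in\frac12Q$, and put $G=c\lambda^2\sum_ig_i(\cdot/\lambda)$. We compare the biases at the two bodies whose signs are all equal. This gives
$$\Big\|G(\cdot-y)-\sum_mb_m(y)T_m\Big\|_{L^p(Q)}\lesssim\varrho,\qquad b_m(y)=\tfrac2d\langle t_m\rangle\,\mathcal RG(\theta_m,t_m-y\cdot\theta_m)\,\mathbf 1_{Q/2}(y).$$
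Multiply by $G(\cdot-y)$ and integrate over $y\in\frac12Q$. Since $\|G\|_q\asymp\eta^{1+1/q}$, Hölder's inequality yields
$$\Big\|V-\sum_mT_m\,(G*b_m)\Big\|_{L^1(Q)}\lesssim\varrho\,\eta^{2-1/p},\qquad V=G^2*\mathbf 1_{Q/2}.$$
Here $0\le V\lesssim\eta^3$ and $\int_QV\asymp\eta^3$.

By Lemma 3.2(iii) and the Fourier slice theorem, $\|\hat G\|_\infty\lesssim\eta^{(d+3)/2}$ and $\|b_m\|_2\lesssim\eta^{(d+2)/2}$. Hence $\int\sum_m(G*b_m)^2\lesssim M\eta^{2d+5}$. By Markov's inequality, $\sum_m(G*b_m)^2\le CM\eta^{2d+5}$ on a set that carries half of the integral of $V$. Integration over this set and the Cauchy–Schwarz inequality give
$$\eta^3\lesssim\varrho\,\big(\eta^{2-1/p}+M^{1/2}\eta^{d+5/2}\big).$$
Now choose $\eta=M^{-1/(2d+1+2/p)}$. The last assertion follows by comparison with each term of (1.3). ∎

### 3.3 Upper bounds

We describe one step that improves a given body $L\in\mathcal K$ by means of $M$ new observations. All cells are those of $L$, and all constants are uniform in $L$. With $B=B(x,a)$ and $w=w(x,a)$, put

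$$J(x,a)=\begin{cases}a^2|B|\,w^{d-1}&\text{in the fixed case,}\\ a^2|B|\max\{w^{d-1},\,a^dw^{-2}\}&\text{in the sequential case.}\end{cases}$$

By Lemma 2.2(i), the quantities $|B|$, $w$ and $a/w$ are continuous and nondecreasing in $a$. Hence so is $J/a^2$. By Lemma 2.2(ii),

$$a^{2d+1}\lesssim J(x,a)\lesssim\min\{a^2,\,aw^d\}. \tag{3.8}$$

For $x\in2Q$, there is thus a unique height $a(x)\in[cM^{-1/2},a_0]$ with
$$J(x,a(x))=1/M.$$
This height will balance bias and noise. We write $B_x=B(x,a(x))$.

If $x\in Q$ and $y\in x+\frac12B_x$, then $J(y,a(x))\asymp1/M$ by Lemma 2.2(iii). Since $J/a^2$ is monotone, we conclude that

$$a(y)\asymp a(x)\quad\text{and}\quad cB_x\subset B_y\subset CB_x. \tag{3.9}$$

**Lemma 3.5.** *In the fixed case, $\|a(\cdot)\|_{L^p(2Q)}\lesssim M^{-\gamma_p}$, with an additional factor $(\log M)^{1/p}$ if $p\in\{2+3/d,\,3d+2\}$. In the sequential case, $\|a(\cdot)\|_{L^p(2Q)}\lesssim(\log M)^{1/p}M^{-\gamma_p^*}$.*

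*Proof.* Fix a height $a\le a_0$. Put $\mu=a/w(x,a)^2$ and $\nu=a^d/|B(x,a)|^2$. These play the roles of the largest principal curvature and the Gauss curvature. Lemmas 2.2(ii) and 2.3 give

$$\mu\lesssim a^{-1},\qquad\mu\lesssim\nu\lesssim\mu^d,\qquad\int_{2Q}\nu\,\mathrm dx\lesssim1. \tag{3.10}$$

On $X_a=\{x\in2Q:a(x)\ge a\}$, we have $J(x,a)\le1/M$.

In the fixed case, this inequality reads

$$\nu\mu^{d-1}\ge M^2a^{2d+3}. \tag{3.11}$$

We insert $\mu\lesssim\nu$ or $\mu\lesssim a^{-1}$ and apply Markov's inequality to $\nu$. The result is
$$|X_a|\lesssim\min\big\{1,\ (M^2a^{2d+3})^{-1/d},\ (M^2a^{3d+2})^{-1}\big\}.$$
Moreover, $X_a$ is empty unless $a\lesssim M^{-1/(2d+1)}$, because $\nu\lesssim a^{-d}$.

This bound is a piecewise power of $a$ with the exponents $0$, $-(2+3/d)$ and $-(3d+2)$. Its two break points and its end point are
$$a=M^{-2/(2d+3)},\qquad a=M^{-2/(3d+3)},\qquad a\asymp M^{-1/(2d+1)},$$
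and its values there are of order $1$, $a$ and $a^d$. The integral $p\int a^{p-1}|X_a|\,\mathrm da$ is therefore dominated by the largest of the corresponding values of $a^p$, $a^{p+1}$ and $a^{p+d}$, which is of order $M^{-p\gamma_p}$. A factor $\log M$ arises only if $-p$ is one of the exponents. For $p=\infty$, we use the end point.

In the sequential case, we have (3.11) and in addition

$$\nu\mu^{-2}\ge M^2a^{3d+2}. \tag{3.12}$$

Eliminating $\mu$ from these two inequalities gives $\nu\ge M^2a^{3d+4/(d+1)}$. Inserting $\mu\gtrsim\nu^{1/d}$ into (3.12) gives $\nu^{1-2/d}\gtrsim M^2a^{3d+2}$. Hence $X_a$ is empty unless $a\lesssim M^{-1/(2d)}$, and
$$|X_a|\lesssim\min\big\{1,\ (M^2a^{2d+3})^{-1/d},\ (M^2a^{3d+4/(d+1)})^{-1},\ (M^2a^{3d+2})^{-d/(d-2)}\big\},$$
where the last entry is omitted for $d=2$. The break points and the end point are now
$$M^{-\frac2{2d+3}},\qquad M^{-\frac{2(d+1)}{3d^2+4d+3}},\qquad M^{-\frac{d+1}{2d^2+d+2}},\qquad M^{-\frac1{2d}},$$
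with the values $1$, $a^{(d-1)/(d+1)}$, $a^{d(d-1)/(d+1)}$ and $a^d$. For $d=2$, the list ends at the third point. As before, we obtain (1.4). ∎

Next we cover $Q$ by shrunken cells. Let $0<\tau\le\frac14$, and choose a maximal family of points $x_i\in Q$ such that the sets $x_i+c\tau B_{x_i}$ are disjoint. We write $a_i,B_i,w_i$ for the height, the cell and the inradius at $x_i$. For a small absolute choice of $c$, independent of $\tau$, (3.9) has two consequences.

First, the sets $x_i+\tau B_i$ cover $Q$. Indeed, for $y\in Q$, the set $y+c\tau B_y$ meets some $x_i+c\tau B_i$, and then $B_y\subset CB_i$.

Second, each point $z$ lies in at most $C\tau^{-d}$ of the sets $x_i+\frac12B_i$. Indeed, the corresponding disjoint sets $x_i+c\tau B_i$ lie in $z+CB_z$ and have volume $\gtrsim\tau^d|B_z|$.

We partition $Q$ into measurable sets $Q_i\subset x_i+\tau B_i$. Let $E_i$ be the John ellipsoid of $\tau B_i$, and let $\psi_i,\Psi_i,\Omega_i$ belong to $(x_i,E_i)$ as in Section 3.1. We do this in every chart and let $i$ run through all cells of all charts.

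**Definition 3.6.** In the fixed case, let $\pi$ be the uniform probability density on $\mathbb S^d$. In the sequential case, let $\pi$ be the mean of the uniform density and the probability density proportional to

$$\sum_i\frac{a_i^d}{w_i}\,\Omega_i. \tag{3.13}$$

Draw $\xi_1,\dots,\xi_M$ independently from $\pi$, and put

$$\tilde F=F_L-\int F_L\psi_i+\frac1M\sum_{m=1}^MY_m\frac{\Psi_i(\xi_m)}{\pi(\xi_m)}\qquad\text{on }Q_i .$$

The update $L^+$ is a minimizer of $\max\|F_{L'}-\tilde F\|_{L^p(Q)}$, where the maximum is over the charts and $L'$ runs through a fixed finite $M^{-1}$-net of $(\mathcal K,\delta_\infty)$.

Let $\epsilon(M)$ be the bound of Lemma 3.5 in the fixed case, and let $\epsilon(M)=(\log M)^{5/2}M^{-\gamma_p^*}$ in the sequential case.

**Lemma 3.7.** *If $\tau$ is a sufficiently small constant, then for all $K,L\in\mathcal K$ and data generated by $K$,*
$$\mathbb E\,\delta_p(L^+,K)\le\tfrac14\,\delta_p(L,K)+C\epsilon(M).$$

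*Proof.* By (2.1) and the triangle inequality,

$$\delta_p(L^+,K)\lesssim\max\|\tilde F-F_K\|_{L^p(Q)}+M^{-1}. \tag{3.14}$$

Let $g=F_K-F_L$. By (3.1), on $Q_i$ we have
$$\tilde F-F_K=\Big(\int g\psi_i-g\Big)+Z_i,$$
where $Z_i$ is the centered mean of the variables $Y_m\Psi_i(\xi_m)/\pi(\xi_m)$.

*The bias.* The first term is bounded by the oscillation of $g$ on $x_i+\tau B_i$, and we apply Lemma 2.2(iv). For $p<\infty$, Jensen's inequality and the overlap bound give
$$\sum_i|Q_i|\Big(\frac1{|B_i|}\int_{x_i+B_i/2}|g|\Big)^p\le\tau^d\sum_i\int_{x_i+B_i/2}|g|^p\le C\int_{2Q}|g|^p .$$
Together with (3.9), this shows that the bias has $L^p(Q)$ norm at most
$$C\tau\big(\delta_p(L,K)+\|a(\cdot)\|_p\big),$$
with $C$ independent of $\tau$. For $p=\infty$, the same bound is immediate. We fix $\tau$ so that $\delta_p(L,K)$ enters (3.14) with a factor at most $\frac14$. From now on, $\tau$ is absorbed into the constants.

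*The variance.* Put $\Lambda=1$ in the fixed case and $\Lambda=(\log M)^{3/2}$ in the sequential case. We claim that

$$\|\Psi_i/\pi\|_\infty\lesssim Ma_i,\qquad\int\Psi_i^2/\pi\lesssim\Lambda^2Ma_i^2. \tag{3.15}$$

Since $\pi\gtrsim1$, the first bound follows from (3.2) and (3.8). By (3.2), we also have $\int\Psi_i^2/\pi\lesssim w_i^{1-d}/|B_i|$. In the fixed case, the right side equals $Ma_i^2$.

In the sequential case, we split the range of $a(\cdot)$ into $O(\log M)$ dyadic intervals. Then (3.9) and Lemma 2.3 give, in each chart,
$$\sum_i\frac{a_i^d}{|B_i|}\lesssim\int_{2Q}\frac{a(x)^d}{|B_x|^2}\,\mathrm dx\lesssim\log M .$$
By (3.2), the function (3.13) therefore has integral $\lesssim(\log M)^2$. Thus $\pi\gtrsim(\log M)^{-2}a_i^dw_i^{-1}\Omega_i$, and
$$\int\frac{\Psi_i^2}{\pi}\lesssim(\log M)^2\,\frac{w_i}{a_i^d}\,\|\Omega_i\|_1\lesssim\Lambda^2\frac{w_i^2}{a_i^d|B_i|}.$$
The smaller of the two variance bounds is $\lesssim\Lambda^2a_i^2/J(x_i,a_i)=\Lambda^2Ma_i^2$. This proves (3.15).

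*The stochastic error.* The function $A_K$ is bounded and the noise is Gaussian. So (3.15) bounds the $q$-th absolute moment of each summand by $q!\,C^q(Ma_i)^{q-2}\Lambda^2Ma_i^2$ for integers $q\ge2$. Bernstein's inequality [2, Thm. 2.10] yields
$$\mathbb P(|Z_i|>s\Lambda a_i)\le2e^{-cs},\qquad s\ge1 .$$
For $p<\infty$, it follows that $\mathbb E\sum_i|Q_i||Z_i|^p\lesssim\Lambda^p\|a(\cdot)\|_p^p$, and Lemma 3.5 applies.

For $p=\infty$ in the fixed case, take $q=4d+3$. Since $|B_x|\gtrsim a(x)^d$, Lemma 3.5 with the exponent $q-d$ gives
$$\mathbb E\max_i|Z_i|^q\lesssim\sum_ia_i^q\lesssim\int_{2Q}a(x)^{q-d}\,\mathrm dx\lesssim M^{-q/(2d+1)} .$$

For $p=\infty$ in the sequential case, we use that there are at most $CM^{d/2}$ cells. Hence $\mathbb E\max_i|Z_i|\lesssim\Lambda\log M\,\|a(\cdot)\|_\infty\lesssim\epsilon(M)$. ∎

**Theorem 3.8.** *Let $d\ge2$ and $1\le p\le\infty$. Then*
$$\mathcal E_p^{\rm fix}(M)\lesssim M^{-\gamma_p},$$
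*with an additional factor $(\log M)^{1/p}$ if $p\in\{2+3/d,\,3d+2\}$. This bound is attained with independent, uniformly distributed nodes. Furthermore,*
$$\mathcal E_p^{\rm seq}(M)\lesssim(\log M)^{5/2}M^{-\gamma_p^*},$$
*and this bound is attained with at most $\log_2M$ batches of nodes.*

*Proof.* Let $k_0$ be a large constant and $k_1=\lfloor\log_2M\rfloor-1$. Start with a ball $L_{k_0}\in\mathcal K$. For $k_0<k\le k_1$, let $L_k$ be the update of $L_{k-1}$ computed from $2^k$ new observations. Fewer than $M$ observations are used in total. Each $L_k$ takes finitely many values, so the procedure is measurable. In the fixed case, the nodes do not depend on the $L_k$.

Applying Lemma 3.7 conditionally on $L_{k-1}$, we get
$$\mathbb E\,\delta_p(L_{k_1},K)\lesssim4^{-k_1}+\sum_{k_0<k\le k_1}4^{k-k_1}\epsilon(2^k)\lesssim\epsilon(M),$$
because $\gamma_p,\gamma_p^*<1$. ∎

## 4 Other Convolution Operators

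For fixed designs, the argument extends to operators of the kind considered in [13]. Let $\mathcal M$ be the convolution on $\mathbb S^d$ with a finite signed zonal measure. We assume that its symbol satisfies $|\hat{\mathcal M}(n)|\asymp(n+1)^{-\beta}$ for even $n$. Constants may now depend on $\mathcal M$ and on the exponent $\alpha$ below.

**Theorem 4.1.** *Let $d\ge2$, $1\le p\le\infty$, $\alpha\ge1$, $\beta>0$ and $2\beta\ge d-3$. For the data $Y_m=\mathcal M(\rho_K^\alpha)(\xi_m)+\varepsilon_m$, the minimax risk (1.2) over fixed designs is of order $M^{-\gamma}$, where*
$$\gamma=\min\Big\{\frac2{d+4+2\beta},\ \frac{2+2/p}{d+5+4\beta},\ \frac{1+d/p}{d+2+2\beta}\Big\}.$$
*For $p=(d+4+2\beta)/(1+2\beta)$ and $p=d+4+4\beta$, the upper bound has an additional factor $(\log M)^{1/p}$.*

*Proof.* Put $F_K(x)=\rho_K(x,1)^\alpha$. Relation (2.1) and Lemmas 2.1–2.3 hold with the same proofs. On even functions, $\|\mathcal Mf\|_{H^{s+\beta}}\asymp\|f\|_{H^s}$. For functions supported in $2Q$, the Sobolev norms in the chart and on the sphere are equivalent.

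*Lower bound.* In Lemma 3.2, take $k\ge\beta$, and for $j=d$ replace $g_1$ by $\eta^k\partial_1^kg_1$. Parts (i) and (ii) remain true for small $c$. By interpolation between $H^{-k}$ and $L^2$, each rescaled perturbation $g$ in the proof of Theorem 3.3 satisfies
$$\|g\|_{H^{-\beta}}^2\lesssim(\lambda\eta)^{2\beta}\|g\|_2^2\asymp(\lambda\eta)^{2\beta}\lambda^{d+4}\eta^3\ell^{d-1}.$$
We rotate the whole family of bodies at random. Averaged over the rotation, the divergence caused by flipping one sign is $\lesssim M\|g\|_{H^{-\beta}}^2$. So (3.6) holds whenever $M(\lambda\eta)^{2\beta}\lambda^{d+4}\eta^3\ell^{d-1}\le c$. The three choices made after (3.7) give the three terms of $\gamma$.

*Upper bound.* Write $\int F_K\psi_{x,E}=\int_{\mathbb S^d}\rho_K^\alpha\tilde\psi$ with an even function $\tilde\psi$, and put $\Psi=\mathcal M^{-1}\tilde\psi$. Differentiation and interpolation give $\|\tilde\psi\|_{H^s}\lesssim w^{-s}|E|^{-1/2}$ for $s\ge0$. Hence
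$$\|\Psi\|_2\lesssim w^{-\beta}|E|^{-1/2},\qquad\|\Psi\|_\infty\lesssim\|\Psi\|_2^{1/2}\|\Psi\|_{H^d}^{1/2}\lesssim w^{-\beta-d/2}|E|^{-1/2}.$$
We use $J=a^2|B|w^{2\beta}$. Since $J\lesssim w^{3+2\beta}\le w^d$, the bounds (3.15) hold with $\Lambda=1$.

Inequality (3.11) becomes $\nu\mu^{2\beta}\ge M^2a^{d+4+2\beta}$. By (3.10),
$$|X_a|\lesssim\min\big\{1,\ (M^2a^{d+4+2\beta})^{-1/(1+2\beta)},\ (M^2a^{d+4+4\beta})^{-1}\big\},$$
and $X_a$ is empty unless $a\lesssim M^{-1/(d+2+2\beta)}$. The break points are $M^{-2/(d+4+2\beta)}$ and $M^{-2/(d+5+4\beta)}$. The values at these points and at the end point are again of order $1$, $a$ and $a^d$. This is Lemma 3.5 with the exponent $\gamma$. The proofs of Lemma 3.7 and Theorem 3.8 now apply, with any $q>2d+4+4\beta$ in the case $p=\infty$. ∎

The cosine transform has $\beta=(d+3)/2$. With $\alpha=d+2$, Theorem 4.1 gives the rates for recovering $K$ from noisy values of $\int_K|z\cdot\xi|\,\mathrm dz$, the support function of its unnormalized centroid body. In $\mathbb R^3$, the rate in the Hausdorff metric is $M^{-1/9}$.

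## References

[1] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms*, 18(4), 2022.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] E. J. Candès and D. L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.*, 30:784–842, 2002.

[4] R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

[5] G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20, 1970.

[6] P. Funk. Über Flächen mit lauter geschlossenen geodätischen Linien. *Math. Ann.*, 74:278–300, 1913.

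[7] R. J. Gardner. *Geometric Tomography.* Cambridge University Press, second edition, 2006.

[8] R. J. Gardner, M. Kiderlen, and P. Milanfar. Convergence of algorithms for reconstructing convex bodies and directional measures. *Ann. Statist.*, 34:1331–1374, 2006.

[9] A. Goldenshluger and V. Spokoiny. Recovering convex edges of an image from noisy tomographic data. *IEEE Trans. Inform. Theory*, 52:1322–1334, 2006.

[10] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge University Press, 1996.

[11] A. Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. *Ann. Statist.*, 40:385–411, 2012.

[12] T. Helin, N. Hyvönen, and J.-P. Puska. Edge-promoting adaptive Bayesian experimental design for X-ray imaging. *SIAM J. Sci. Comput.*, 44:B506–B530, 2022.

[13] R. Hielscher and M. Quellmalz. Optimal mollifiers for spherical deconvolution. *Inverse Problems*, 31:085001, 2015.

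[14] M. Hristache, A. Juditsky, and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Ann. Statist.*, 29:595–623, 2001.

[15] G. Kerkyacharian, T. M. Pham Ngoc, and D. Picard. Localized spherical deconvolution. *Ann. Statist.*, 39:1042–1068, 2011.

[16] B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16:1274–1290, 2006.

[17] A. K. Louis and P. Maass. A mollifier method for linear operator equations of the first kind. *Inverse Problems*, 6:427–440, 1990.

[18] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 56:269–293, 1952.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
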